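# A short proof of well-posedness and boundary non-attainment for a constrained Jacobi-type stochastic differential equation

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives an elementary proof of the main theorem of Ben Chaabane, Kebaier, Scavino and Tempone (2023). The theorem states that a time-inhomogeneous Jacobi-type stochastic differential equation (SDE), used to quantify forecast uncertainty, has a unique strong solution in $[0,1]$, and that a stronger drift condition keeps this solution off the endpoints. We add a constant $\delta$ under the square root, which makes the equation Lipschitz, and compare two solutions through the function with second derivative $1/(\delta+|x|)$. The Itô correction is then bounded independently of $\delta$, and a single inequality gives both strong existence and pathwise uniqueness. Two more applications of Itô's formula give the state space and the boundary behavior. The only result on SDEs that we assume is Itô's existence theorem for Lipschitz coefficients.

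## 1 Introduction

Many forecast quantities, such as solar power production, lie between zero and a known bound that changes with time. A diffusion model respects these limits if its noise vanishes there and its drift points inward. A square-root diffusion coefficient is the usual choice. Since it is not Lipschitz, even the existence of the model needs an argument.

Caballero, Kebaier, Scavino and Tempone (2021) studied such a model for wind power, with a constant upper bound. Ben Chaabane, Kebaier, Scavino and Tempone (2023) allowed the bound to vary. Their main theoretical result, Theorem 2.1, is deduced by rescaling from Theorems 1 and 2 of the earlier paper.

The usual treatment of Jacobi equations combines several general theorems. Ackerer, Filipović and Pulido (2018) start from a weak solution in the interval and then invoke two results of Yamada and Watanabe (1971): the criterion for pathwise uniqueness, and the passage from weak to strong existence. Guasoni and Mayerhofer (2026) take the same route when the boundary may be reached. They prove non-attainment by the argument of McKean (1969), which rests on the limiting behavior of continuous local martingales.

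The work closest to ours approximates the solution on the given probability space. Yamada (1978) constructed solutions of non-Lipschitz equations by time discretization, and Gyöngy and Rásonyi (2011) obtained a logarithmic rate for the Euler scheme with a $\frac12$-Hölder diffusion coefficient. Kawabata and Yamada (1982) proved stability under perturbation of the coefficients, and Hashimoto and Tsuchiya (2016, Lemma 3.1) gave a logarithmic rate for that problem.

Our contribution is to match the approximation and the test function so that no error term remains to be estimated. The ingredients have precedents. Testing with a function whose second derivative resembles $1/|x|$ is the idea of Yamada and Watanabe. Test functions that blow up as a parameter $\delta$ tends to zero appear in Fang and Zhang (2005) and Crippa and De Lellis (2008). Shifting the argument of a square root, and testing with a power of the distance to the state space, are common devices. The boundary argument is the Lyapunov method (Khasminskii 2012) applied to a shift of McKean's logarithm.

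Section 2 recalls the model and states the theorem. Section 3 contains the whole proof, Section 4 compares it with earlier arguments, and Section 5 concludes.

## 2 The constrained model and the main theorem

We work on a filtered probability space satisfying the usual conditions and carrying a Wiener process $W$. The observed quantity is modeled by

$$
dX_t=\big(\dot p_t-\theta_t(X_t-p_t)\big)\,dt+\sqrt{2\alpha\theta_0X_t(h_t-X_t)}\,dW_t,\qquad t\in[\tilde t,\tilde T],
$$

where

- $h_t>0$ is the deterministic upper bound, of class $C^1$,
- $p_t\in[0,h_t]$ is the deterministic forecast, with derivative $\dot p_t$,
- $\theta_t$ is the deterministic, Borel measurable speed of mean reversion, and
- $\alpha$ and $\theta_0$ are positive constants.

We abbreviate

$$
c=\alpha\theta_0,\qquad k_t=\theta_t+\frac{\dot h_t}{h_t},\qquad a_t=\frac{d}{dt}\Big(\frac{p_t}{h_t}\Big)+k_t\,\frac{p_t}{h_t},
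$$

and translate time so that $[\tilde t,\tilde T]$ becomes $[0,L]$. The equation for the rescaled process $Y_t=X_t/h_t$ then reads

$$
dY_t=(a_t-k_tY_t)\,dt+\sqrt{2c\,Y_t(1-Y_t)}\,dW_t,\qquad Y_0=y_0\in[0,1]. \tag{1}
$$

A solution is a continuous adapted process satisfying the integral form of the equation. It is strong if it is adapted to the augmented filtration of $W$. For $i=0,1$, put $\tau_i=\inf\{t\in[0,L]:Y_t=i\}$, where $\inf\emptyset=+\infty$.

**Theorem 2.1** (Ben Chaabane, Kebaier, Scavino and Tempone 2023). Suppose that

$$
0\le a_t\le k_t\le C_1<\infty\qquad\text{for all }t\in[0,L]. \tag{A}
$$

Then (1) has a strong solution with $Y_t\in[0,1]$ for all $t\in[0,L]$, and this solution is pathwise unique. If $y_0\in(0,1)$ and

$$
0<c\le a_t\le k_t-c\le C_1<\infty\qquad\text{for all }t\in[0,L], \tag{A$'$}
$$

then $\tau_0=\tau_1=+\infty$ almost surely.

Remark: Conditions (A) and (A′) are the original ones in abbreviated notation, and (A′) implies (A) with $C_1+c$ in place of $C_1$. The original second assertion also assumes $p_t/h_t\in(0,1)$, which we do not use.

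## 3 Proof of the theorem by regularization of the diffusion coefficient

Besides Itô's formula and isometry, we use Itô's existence theorem (Karatzas and Shreve 1991, Theorem 5.2.9): if $b(t,y)$ and $\sigma(t,y)$ are Borel functions that are Lipschitz and of linear growth in $y$, uniformly in $t$, then $dY_t=b(t,Y_t)\,dt+\sigma(t,Y_t)\,dW_t$ has a strong solution from every starting point. Condition (A) is in force throughout.

### 3.1 Regularized equations and the distance between their solutions

The function $q(y)=\max\{y(1-y),0\}$ is bounded and $1$-Lipschitz on $\mathbb R$. For $\delta\ge0$, set $\sigma_\delta(y)=\sqrt{2c\,(q(y)+\delta)}$ and consider, on the whole real line,

$$
dY^\delta_t=(a_t-k_tY^\delta_t)\,dt+\sigma_\delta(Y^\delta_t)\,dW_t,\qquad Y^\delta_0=y_0. \tag{E$_\delta$}
$$

For $[0,1]$-valued processes, $(\mathrm E_0)$ is equation (1). For $\delta>0$, the coefficient $\sigma_\delta$ is Lipschitz, so $(\mathrm E_\delta)$ has a strong solution.

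**Theorem 3.1.** Let $\delta>0$ and $0\le\eta\le\delta$, and let $Y^\delta$ and $Y^\eta$ be any solutions of $(\mathrm E_\delta)$ and $(\mathrm E_\eta)$. Then, for every $r>0$,

$$
\mathbb P\Big(\sup_{t\le L}|Y^\delta_t-Y^\eta_t|\ge r\Big)\le\frac{2cL}{r\log(1+r/\delta)}. \tag{2}
$$

*Proof.* The difference $D=Y^\delta-Y^\eta$ starts at zero and satisfies $dD_t=-k_tD_t\,dt+S_t\,dW_t$, where $S_t=\sigma_\delta(Y_t^\delta)-\sigma_\eta(Y_t^\eta)$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$ for $u,v\ge0$,

$$
S_t^2\le2c\,(\delta+|D_t|).
$$

Define $F(x)=\int_0^{|x|}\log(1+u/\delta)\,du$. This function is even, nonnegative and $C^2$, with

$$
xF'(x)\ge0,\qquad F''(x)=\frac1{\delta+|x|}.
$$

Let $\tau=L\wedge\inf\{t:|D_t|\ge r\}$. Up to time $\tau$ the process $F'(D)S$ is bounded, so its stochastic integral has mean zero. As $k_t\ge0$, Itô's formula gives

$$
F(r)\,\mathbb P\Big(\sup_{t\le L}|D_t|\ge r\Big)\le\mathbb E[F(D_\tau)]
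=\mathbb E\int_0^\tau\Big(-k_tD_tF'(D_t)+\frac{S_t^2}{2(\delta+|D_t|)}\Big)dt\le cL.
$$

Finally, $F(r)\ge\frac r2\log(1+r/\delta)$ by concavity of the logarithm. ∎

### 3.2 Strong existence and pathwise uniqueness

For fixed $r$, the right side of (2) tends to zero with $\delta$. We may therefore choose $\delta_n\downarrow0$ such that

$$
\mathbb P\Big(\sup_{t\le L}|Y_t^{\delta_n}-Y_t^{\delta_{n+1}}|\ge2^{-n}\Big)\le2^{-n}.
$$

By the Borel–Cantelli lemma, the strong solutions $Y^{\delta_n}$ almost surely converge uniformly. Their limit $Y$ is continuous and adapted to the augmented filtration of $W$.

The drift integrals in $(\mathrm E_{\delta_n})$ converge because $k$ is bounded. The integrands $\sigma_{\delta_n}(Y^{\delta_n}_t)$ are uniformly bounded and tend to $\sigma_0(Y_t)$, so the stochastic integrals converge in mean square, by Itô's isometry and dominated convergence. Thus $Y$ satisfies the integral form of $(\mathrm E_0)$ almost surely at each time, and by continuity at all times simultaneously. It is a strong solution.

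If $Y'$ is any solution of $(\mathrm E_0)$, then (2) with $\eta=0$ shows that $Y^{\delta_n}\to Y'$ uniformly, in probability. Hence $Y'$ and $Y$ are indistinguishable.

### 3.3 Invariance of the unit interval

Let $G(y)=\operatorname{dist}(y,[0,1])^3$, a $C^2$ function. Its derivatives vanish on $[0,1]$ and $\sigma_0$ vanishes elsewhere, so $G'\sigma_0\equiv0$ and $G''\sigma_0^2\equiv0$. Itô's formula reduces to

$$
G(Y_t)=\int_0^tG'(Y_s)\,(a_s-k_sY_s)\,ds.
$$

The integrand is nonpositive by (A). Indeed, $G'(y)<0\le a_s-k_sy$ for $y<0$, and $G'(y)>0\ge a_s-k_sy$ for $y>1$. Therefore, almost surely, $G(Y_t)=0$ and $Y_t\in[0,1]$ for all $t$.

It follows that $Y$ solves (1). Every $[0,1]$-valued solution of (1) solves $(\mathrm E_0)$ and so coincides with $Y$. This proves the first assertion of Theorem 2.1.

### 3.4 Non-attainment of the boundaries

Assume (A′) and $y_0\in(0,1)$. For $\delta>0$, the function $H(y)=\log\frac{1+\delta}{y+\delta}$ is smooth on $(-\delta,\infty)$ and nonnegative on $[0,1]$. For $y\in[0,1]$, using first $y/(y+\delta)\le1$ and then (A′),

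$$
\begin{aligned}
(a_t-k_ty)H'(y)+c\,y(1-y)H''(y)&=\frac{k_ty-a_t}{y+\delta}+\frac{c\,y(1-y)}{(y+\delta)^2}\\
&\le\frac{(k_t-c)\,y+(c-a_t)}{y+\delta}\le C_1.
\end{aligned}
\tag{3}
$$

Since $H'\sigma_0$ is bounded on $[0,1]$, Itô's formula yields

$$
\log(1+1/\delta)\;\mathbb P(\tau_0\le L)\le\mathbb E[H(Y_{\tau_0\wedge L})]\le H(y_0)+C_1L\le\log(1/y_0)+C_1L.
$$

Letting $\delta\downarrow0$ gives $\tau_0=+\infty$ almost surely.

The process $1-Y$ solves (1) with $(a,W,y_0)$ replaced by $(k-a,-W,1-y_0)$, and this replacement preserves (A′). Hence $\tau_1=+\infty$ almost surely as well, and Theorem 2.1 is proved. ∎

Remark: Ben Chaabane, Kebaier, Scavino and Tempone (2023, Section 5) suggest studying the diffusion coefficient $\sqrt{2\alpha\theta_0}\,X_t^\beta(h_t-X_t)^\gamma$ with $\frac12\le\beta,\gamma\le1$. This amounts to replacing $q$ by

$$
q(t,y)=h_t^{2(\beta+\gamma-1)}y^{2\beta}(1-y)^{2\gamma}\quad\text{for }y\in[0,1],
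$$

extended by zero. This function is bounded and $\Lambda$-Lipschitz in $y$ for some $\Lambda\ge1$. Sections 3.1–3.3 therefore apply, with an extra factor $\Lambda$ in (2). If $h_t\le1$, then $q(t,y)\le y(1-y)$ on $[0,1]$. As $H''>0$, the bound (3) persists, and Section 3.4 applies too.

## 4 Comparison with earlier proofs

The usual route to Theorem 2.1 needs weak existence, which is proved through tightness and martingale representation. It also needs the Yamada–Watanabe uniqueness criterion and the weak-to-strong theorem, which is proved by coupling solutions through regular conditional distributions. Inequality (2) replaces all three results: the case $\eta>0$ gives existence and the case $\eta=0$ gives uniqueness. At the boundary, the shift by $\delta$ makes the logarithm smooth on the closed interval. No localizing sequence or theorem on the limits of local martingales is then required.

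The Euler constructions also avoid weak solutions, and they cover more general drifts. Even for the linear drift in (1), however, they involve three steps that are absent here.

1. They estimate the increments of the scheme and carry the resulting error through Itô's formula. Here the error is the constant $\delta$, which the denominator of $F''$ absorbs exactly.
2. They approximate $|x|$ using cutoff functions, whose parameters must be balanced against the step size. Here the test function is explicit and has no parameter other than $\delta$.
3. They first bound the error at a fixed time, and then use a maximal inequality to control whole paths. Here stopping at level $r$ gives the uniform bound directly.

## 5 Conclusions

We proved the well-posedness and boundary theorem for the constrained forecast model at full strength, including the equality cases of (A) and (A′) and, under (A), starting points on the boundary. The proof uses the Lipschitz existence theorem and three applications of Itô's formula, to the explicit functions $F$, $G$ and $H$. It also bounds the distance between the model and its Lipschitz regularization, uniformly over all drifts satisfying (A).
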